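# Sharp Conservatism Bounds for Mixed $H_-/H_\infty$ Fault Detection of Noise-Free Linear Systems, with Extensions and a Counterexample for Itô Systems

Claude

*Autonomous unpublished manuscript*

**Abstract-** This paper measures the conservatism of the Hamilton-Jacobi inequalities (HJIs) of Zhang, Deng, Zhang and Chen for mixed $H_-/H_\infty$ fault detection. These HJIs make two simplifications: one Lyapunov function serves both indices, and the cross terms of the residual are split by Young's inequality. Our benchmark is the least ratio $\gamma/\delta$ of disturbance gain to fault sensitivity that two nonnegative Lyapunov functions certify without splitting. Firstly, for stable noise-free linear plants, the first simplification loses at most a factor $\sqrt2$, the second at most $3$, and both together at most $2+\sqrt2$. One first-order plant attains all three factors, even when nonlinear filters of any finite order are allowed. Secondly, the same factors hold for mean square stable linear Itô plants whose fault does not reach the diffusion, relative to stable linear filters whose levels hold on every horizon. Finally, no finite factor exists for general Itô plants. We give a second-order linear one with benchmark at most $6$ for which either simplification leaves no solution.

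## 1. Introduction

A fault detection filter (FDF) should produce a residual with a small gain $\gamma$ from the disturbance and a large least gain $\delta$ from the fault. Rescaling the residual rescales both, so the quality of a design is the ratio $\gamma/\delta$. Zhang, Deng, Zhang and Chen [1] gave sufficient conditions for prescribed levels $(\gamma,\delta)$ in affine nonlinear Itô systems. Their Theorem 1 uses a single Lyapunov function and splits the cross terms of the residual. Their Remark 1 and Corollary 1 pass to two functions to reduce conservatism. The size of the loss is not estimated there.

For deterministic linear systems, optimal filters are available from Riccati equations under rank assumptions [2, 3, 4]. Designs based on linear matrix inequalities (LMIs) extend to more general models, but become bilinear when each index has its own Lyapunov matrix. One then either iterates [5, 6] or imposes a common matrix, as in the Lyapunov shaping method of Scherer, Gahinet and Chilali [7]. Dilated LMIs [8] reduce the conservatism of a common matrix in multiobjective design. Another approach replaces detection by $H_\infty$ model matching or fault estimation [9, 10]. We know of no earlier plant-independent bound on the loss that either simplification causes in $H_-/H_\infty$ design.

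This paper supplies such bounds and shows where they end. Its contributions are the following.

- For stable noise-free linear plants, the worst-case losses are exactly $\sqrt2$ for a common function, $3$ for splitting, and $2+\sqrt2$ for both. More generally, the constraint $V_2=\lambda V_1$, $\lambda\ge1$, costs exactly $\sqrt{1+1/\lambda}$ in the worst case, and splitting adds exactly $2$. The lower bounds allow nonlinear filters and nonquadratic Lyapunov functions.

- The upper bounds extend to noise-free plants with smooth Lipschitz drift, relative to the usual two-matrix observer design. They also extend to stable linear Itô plants whose fault does not reach the diffusion, relative to linear filters with levels on every horizon. If the fault channel of such a plant is square, biproper and minimum phase, then no residual generator of any kind improves on [1, Theorem 1] by more than $2+\sqrt2$.

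- On a second-order linear Itô plant, each simplification has infinite cost. On second-order plants with a nonlinear sensor, the gap between Theorem 1 and Corollary 1 of [1] can be infinite even without noise.

Section 2 gives definitions and lemmas. Section 3 treats noise-free systems with linear measurements, and Section 4 treats Itô systems and nonlinear measurements. Section 5 gives a numerical example, and Section 6 concludes.

The following notations are used. $M'$, $M^+$: transpose and Moore-Penrose inverse; $|x|$: Euclidean norm; $\|M\|$, $\|M\|_F$: operator and Frobenius norms; $\underline\sigma(M)=\min_{|x|=1}|Mx|$; $a_+=\max(a,0)$; $\|u\|_T^2=E\int_0^T|u|^2dt$ for $0<T\le\infty$; $\mathcal L^2_{\mathcal F}$: the nonanticipative processes for which this quantity is finite at $T=\infty$.

## 2. Preliminaries

As in [1], consider the plant
$$
\begin{cases}dx=[f_1(x)+g_1(x)v+h(x)f]dt+[f_2(x)+g_2(x)v]dw,\\ y=l(x)+m(x)v+n(x)f,\end{cases}\tag{1}
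$$
with disturbance $v$, fault $f$ and a scalar Wiener process $w$. The coefficients are Lipschitz, and $f_1,f_2,l$ vanish at $0$. The plant is *noise-free* if $f_2=0$ and $g_2=0$. A *filter* is a system
$$
d\hat x=[\hat f(\hat x)+\hat h(\hat x)(y-\hat l(\hat x))]dt,\qquad r=\hat s(\hat x)(y-\hat l(\hat x)),\qquad \hat x(0)=0,\tag{2}
$$
with locally Lipschitz coefficients, $\hat f(0)=0$ and $\hat l(0)=0$. The dimensions of $\hat x$ and $r$ are finite but arbitrary. The filters of [1] have $\dim\hat x=\dim x$ and $\hat l=l$.

Set $\eta=(x,\hat x)$ and let $\mathcal L_{v,f}$ be the generator of (1)-(2) for given values of $v$ and $f$. The residual is $r=z+Mv+Nf$, where
$$
z=\hat s(\hat x)(l(x)-\hat l(\hat x)),\qquad M=\hat s(\hat x)m(x),\qquad N=\hat s(\hat x)n(x).
$$

### 2.1 Definitions

**Definition 1.** A map $y\mapsto r$ has *levels $(\gamma,\delta)$ on the horizon $T$* if, for $x(0)=0$ and inputs in $\mathcal L^2_{\mathcal F}$, we have $\|r\|_T\le\gamma\|v\|_T$ when $f=0$ and $\|r\|_T\ge\delta\|f\|_T$ when $v=0$. The infimum of $\gamma/\delta$ over all such maps, for $T=\infty$, is denoted by $\rho_0$.

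**Definition 2.** Let $\gamma,\delta>0$. Let $V_1,V_2\ge0$ be continuous, zero at the origin and $C^2$ away from it, with
$$
c_1|\eta|^2\le V_1(\eta)\le c_2|\eta|^2\qquad(c_1,c_2>0).\tag{3}
$$
They form an *exact certificate* for a filter if, for some $c_3>0$ and all $\eta\ne0$, $v$, $f$,
$$
\mathcal L_{v,0}V_1+c_3|\eta|^2\le\gamma^2|v|^2-|z+Mv|^2,\tag{4}
$$
$$
\mathcal L_{0,f}V_2\le|z+Nf|^2-\delta^2|f|^2.\tag{5}
$$
They form a *split certificate* if instead, for some constants $\varepsilon_1,\varepsilon_2>0$,
$$
\mathcal L_{v,0}V_1+c_3|\eta|^2\le\big(\gamma^2-(1+\varepsilon_1^{-1})\|M\|^2\big)|v|^2-(1+\varepsilon_1)|z|^2,\tag{6}
$$
$$
\mathcal L_{0,f}V_2\le\tau\Lambda|f|^2-(\varepsilon_2-1)|z|^2,\qquad \Lambda=(1-\varepsilon_2^{-1})\underline\sigma(N)^2-\delta^2.\tag{7}
$$
Here $\tau\in\{1/2,1\}$ is fixed. All results below hold for both values.

**Remark 1.** Maximizing over $v$ and $f$ turns (6)-(7) into the HJIs of [1], whose strict side conditions follow after an arbitrarily small change of $\gamma$ and $\delta$. Theorem 1 of [1] is the case $\tau=1/2$, $V_1=V_2$, and Corollary 1 is the case $\tau=1/2$ with two functions. Theorem 2 of [1] uses $\tau=1$.

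In [1], $\|N\|$ stands in place of $\underline\sigma(N)$, which is the quantity needed for vector faults. The two agree in all our constructions and examples, because either $N=I$ or the fault is scalar. We do not consider the LMIs of [1, Theorem 4], whose derivation omits the cross terms of $|r|^2$.

**Definition 3.** For $1\le\lambda<\infty$, let $\rho^E_\lambda$ and $\rho^S_\lambda$ be the infima of $\gamma/\delta$ over all filters and all exact, respectively split, certificates with $V_2=\lambda V_1$. The subscript $\lambda=\infty$ means that $V_1$ and $V_2$ are unrelated. The infimum of the empty set is $\infty$.

Thus $\rho^E_\infty$ is the benchmark, $\rho^S_1$ corresponds to [1, Theorem 1], and $\rho^S_\infty$ to [1, Corollary 1]. The loss factors will be
$$
\Gamma^E_\lambda=\chi,\qquad\Gamma^S_\lambda=2+\chi,\qquad\text{where }\chi=\sqrt{1+1/\lambda}.\tag{8}
$$
Since $\rho^X_\infty\le\rho^X_\lambda$ for $X\in\{E,S\}$, upper bounds for $\lambda=\infty$ follow by letting $\lambda\to\infty$.

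We record some elementary facts. The expression $\mathcal L_{0,f}V_2$ is affine in $f$. Hence (5) forces $\underline\sigma(N)\ge\delta$, and (7) forces $\Lambda\ge0$ and so $\varepsilon_2>1$. By Young's inequality, every split certificate is then exact. For noise-free plants, (4) similarly forces $\|M\|\le\gamma$, and by continuity the right sides of (4)-(7) are nonnegative at $\eta=0$. For such plants the inequalities may therefore be integrated along trajectories that meet the origin, by summing over the intervals on which $\eta\neq0$.

### 2.2 Lemmas

The first lemma turns a fault estimator into certificates. For finite $\lambda$, put
$$
q=1+2\chi,\qquad \omega_E=\sqrt{1+\lambda},\qquad\omega_S=\sqrt{2(1+\lambda q)}.
$$

**Lemma 1.** *Let a filter for (1) have $N\equiv I$ and $\|M\|\le\kappa$, where $\kappa>0$. Suppose that a $C^2$ function $W$ with bounds of the form (3) satisfies*
$$
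\mathcal L_{v,f}W+c|\eta|^2+|r-f|^2\le\kappa^2|v|^2+k^2|f|^2\tag{9}
$$
*for some $c>0$ and $k\ge0$. If $X\in\{E,S\}$ and $\omega_Xk<1$, then the filter has a certificate of type $X$ with $V_2=\lambda V_1$ and*
$$
\gamma/\delta=\Gamma^X_\lambda\,\kappa\big/\sqrt{1-\omega_X^2k^2}.
$$

**Proof:** Here $r-f=z+Mv$. Firstly, take $V_1=W$ and $\gamma=\kappa$, which gives (4). We have $\mathcal L_{0,f}V_2\le\lambda k^2|f|^2-\lambda|z|^2$ and
$$
|z+f|^2+\lambda|z|^2\ge\tfrac{\lambda}{1+\lambda}|f|^2 .
$$
So (5) holds with $\delta^2=\frac\lambda{1+\lambda}-\lambda k^2=\chi^{-2}(1-\omega_E^2k^2)$.

Next, take $V_1=qW$ and $\varepsilon_1=\chi/(1+\chi)$. Then $1+\varepsilon_1=q/(1+\chi)$ and $1+\varepsilon_1^{-1}=q/\chi$. From $|z|^2\le(1+\chi)|z+Mv|^2+(1+\chi^{-1})|Mv|^2$ we get
$$
(1+\varepsilon_1)|z|^2\le q|z+Mv|^2+(q/\chi)\kappa^2|v|^2.
$$
Together with (9), this gives (6) with $\gamma^2=\kappa^2q(\chi+2)/\chi$.

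Finally, take $\varepsilon_2=1+\lambda q$. Since $\mathcal L_{0,f}V_2\le\lambda q(k^2|f|^2-|z|^2)$, inequality (7) holds with
$$
\delta^2=\frac{\lambda q}{1+\lambda q}-2\lambda qk^2=\frac{q}{\chi(\chi+2)}(1-\omega_S^2k^2).
$$
The last equality uses $q+1/\lambda=\chi(\chi+2)$. $\square$

The next two lemmas are variants of standard LMI results, proved here because we impose no rank conditions. They concern the plant
$$
\dot x=f_1(x)+B_0v+C_0f,\qquad y=A_2x+B_2v+C_2f.\tag{10}
$$
Let $\mathcal N=\{(e,v,f):A_2e+B_2v+C_2f=0\}$, and consider the LMI
$$
P>0,\qquad 2e'P(Ae+B_0v+C_0f)+|f|^2<\kappa^2|v|^2\quad\text{on }\mathcal N\setminus\{0\}.\tag{11}
$$

**Lemma 2.** *Let $A$ be Hurwitz and $\rho\ge0$. Suppose that*

*(a) $|f|\le\rho|v|$ whenever $B_2v+C_2f=0$;*

*(b) there is a constant $C$ such that, for all $T$, every smooth solution $(e,v,f):[0,T]\to\mathcal N$ of $\dot e=Ae+B_0v+C_0f$ satisfies $\int_0^T(|f|^2-\rho^2|v|^2)dt\le C|e(0)|^2$.*

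*Then (11) is feasible for every $\kappa>\rho$.*

**Proof:** We adapt the duality proof of the Kalman-Yakubovich-Popov lemma [11]. Suppose that (11) is infeasible. By separation of convex sets, there is a nonzero matrix with block rows $Z_e,Z_v,Z_f$ and columns in $\mathcal N$ such that
$$
HZ_e'+Z_eH'\ge0,\qquad\|Z_f\|_F\ge\kappa\|Z_v\|_F,\qquad\text{where }H=AZ_e+B_0Z_v+C_0Z_f.
$$
The first inequality says that $(Z_e-H)(Z_e-H)'\le(Z_e+H)(Z_e+H)'$. Hence $Z_e-H=(Z_e+H)U$ with $\|U\|\le1$, that is, $H(I+U)=Z_e(I-U)$.

The kernel of $I+U$ reduces the contraction $U$. After an orthogonal change of columns, $U=\mathrm{diag}(U_1,-I)$ with $I+U_1$ invertible. Partition all columns accordingly. Then $Z_{e2}=0$, so (a) gives $\|Z_{f2}\|_F\le\rho\|Z_{v2}\|_F$. Moreover $H_1=Z_{e1}\Omega$, where $\Omega=(I-U_1)(I+U_1)^{-1}$ satisfies $\Omega+\Omega'\ge0$.

Put $\Phi(t)=\exp(-\Omega t)$, $\Theta=Z_{f1}'Z_{f1}-\rho^2Z_{v1}'Z_{v1}$ and $J(T)=\int_0^T\Phi'\Theta\Phi\,dt$. For every vector $\xi$, applying $Z_{e1},Z_{v1},Z_{f1}$ to $\Phi(T-t)\xi$ gives a solution of the kind in (b). Therefore $J(T)\le\bar C\Phi(T)'\Phi(T)$ for a constant $\bar C$. Since $\dot J=\Theta-\Omega'J-J\Omega$,
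$$
\operatorname{tr}\Theta=\operatorname{tr}\dot J+\operatorname{tr}[(\Omega+\Omega')J]\le\frac d{dT}\operatorname{tr}(J-\bar C\Phi'\Phi).
$$
The function being differentiated is nonpositive for all $T$, so $\operatorname{tr}\Theta\le0$.

The two blocks together give $\|Z_f\|_F\le\rho\|Z_v\|_F$. As $\kappa>\rho$, both $Z_v$ and $Z_f$ vanish. Then $AZ_eZ_e'+Z_eZ_e'A'\ge0$, and $Z_e=0$ because $A$ is Hurwitz. This is a contradiction. $\square$

**Assumption 1.** In (10), $f_1$ is $C^2$ with bounded Jacobian, and $\dot x=f_1(x)$ is globally exponentially stable. We write $\mathcal A$ for the closed convex hull of the Jacobians of $f_1$.

**Lemma 3.** *Let Assumption 1 hold, and let one matrix $P$ solve (11) for all $A\in\mathcal A$. Then there is an observer*
$$
\dot{\hat x}=f_1(\hat x)+\hat B(y-A_2\hat x),\qquad r=\hat S(y-A_2\hat x),\tag{12}
$$
*that meets the hypotheses of Lemma 1 for every $k>0$, with $\kappa$ replaced by any larger number.*

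**Proof:** Taking $e=0$ and $v=0$ in (11) shows that $C_2$ is injective. Define
$$
\Pi=I-C_2C_2^+,\quad G=(\Pi B_2)^+,\quad\hat S=C_2^+(I-B_2G),\quad R=\Pi-\Pi B_2G.
$$
Then $GC_2=0$, $\hat SC_2=I$ and $B_2G+C_2\hat S=I-R$. The matrix $GB_2$ is the orthogonal projector onto the range of $G$, and $R$ is the orthogonal projector onto the complement of the range of $[B_2\ C_2]$.

Write $\nu=A_2e+B_2v+C_2f$. By compactness of $\mathcal A$ and of the unit sphere, there are $c,\mu>0$ such that
$$
2e'P(Ae+B_0v+C_0f)+|f|^2+c|e|^2\le\kappa^2|v|^2+2\mu|\nu|^2
$$
for all $A\in\mathcal A$ and all $(e,v,f)$. Apply this to $(e,v-G\nu,f-\hat S\nu)$, for which $\nu$ becomes $R\nu$. The projector identities give
$$
|R\nu|^2=e'A_2'R\nu,\qquad|v-G\nu|^2=|v|^2-|G\nu|^2+2e'A_2'G'G\nu.
$$
With $\hat B=B_0G+C_0\hat S+P^{-1}A_2'(\kappa^2G'G+\mu R)$, we obtain
$$
2e'P(Ae+B_0v+C_0f-\hat B\nu)+|\hat S\nu-f|^2+c|e|^2\le\kappa^2|v|^2.\tag{13}
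$$
Setting $e=0$ and $f=0$ gives $\|\hat SB_2\|\le\kappa$.

For $e=x-\hat x$, we have $f_1(x)-f_1(\hat x)=Ae$ with some $A\in\mathcal A$. So the first term of (13) is $\mathcal L_{v,f}(e'Pe)$. Let $\phi_t$ be the flow of $f_1$, and put $W_0(x)=\int_0^T|\phi_t(x)|^2dt$ with $T$ large. This standard converse Lyapunov function is $C^2$, has positive quadratic bounds, and satisfies $|\nabla W_0|\le C|x|$ and $\nabla W_0'f_1\le-|x|^2/2$. Hence $W=e'Pe+\epsilon W_0(x)$ satisfies (9), with right side $(\kappa^2+O(\epsilon))|v|^2+O(\epsilon)|f|^2$. $\square$

**Lemma 4** (stochastic bounded real lemma [12]). *Suppose that the system $d\eta=(A\eta+Bu)dt+(\bar A\eta+\bar Bu)dw$, $\zeta=C\eta+Du$, is exponentially stable in mean square and has $\mathcal L^2_{\mathcal F}$-gain less than $1$. Then there are a positive definite quadratic form $W$ and $c>0$ with $\mathcal LW+c|\eta|^2+|\zeta|^2\le|u|^2$.*

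## 3. Sharp Bounds for Noise-Free Systems

We begin with linear plants.

**Theorem 1.** *In (10), let $f_1(x)=A_0x$ with $A_0$ Hurwitz. Let $\kappa_*$ be the infimum of the $\kappa>0$ for which (11) is feasible with $A=A_0$. Then, for $1\le\lambda\le\infty$,*
$$
\rho^E_\infty=\kappa_*,\qquad\rho^E_\lambda\le\sqrt{1+1/\lambda}\;\kappa_*,\qquad\rho^S_\lambda\le\big(2+\sqrt{1+1/\lambda}\big)\kappa_*.
$$
*The upper bounds need only Luenberger observers (12) and quadratic Lyapunov functions. Moreover, every stable linear time-invariant (LTI) filter with levels $(\gamma,\delta)$ on every horizon has $\gamma/\delta\ge\kappa_*$.*

**Proof:** The upper bounds, including $\rho^E_\infty\le\kappa_*$, follow from Lemmas 3 and 1 with $k\downarrow0$ and $\kappa\downarrow\kappa_*$.

Next, take an exact certificate for an arbitrary filter. We check the hypotheses of Lemma 2 with $\rho=\gamma/\delta$. If $B_2v+C_2f=0$, then $\delta|f|\le|Nf|=|Mv|\le\gamma|v|$, which is (a).

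Given a solution as in (b), let $\dot x=A_0x+B_0v$ with $x(0)=e(0)$, and put $\tilde x=x-e$. Then $\tilde x$ is the response from the zero state to the fault $-f$ alone, and $x$ and $\tilde x$ produce the same output. They therefore share the filter state $\hat x$ and the residual. By (3) and (4), $\hat x$ exists on $[0,T]$. Integrate (4) along $(x,\hat x)$ and (5) along $(\tilde x,\hat x)$, and add. The residuals cancel, leaving
$$
\int_0^T(\delta^2|f|^2-\gamma^2|v|^2)dt\le c_2|e(0)|^2.
$$
This is (b). Hence $\kappa_*\le\rho^E_\infty$.

Finally, take a stable LTI filter with levels on every horizon. Constant inputs and $T\downarrow0$ give the same bounds on the feedthrough matrices, and so (a). The same two trajectories give $\delta\|f\|_T\le\gamma\|v\|_T+C|e(0)|$, and so (b) for every $\rho>\gamma/\delta$. $\square$

None of these factors can be lowered.

**Theorem 2.** *For the scalar plant*
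$$
\dot x=-x-2v,\qquad y=x+v+f,\tag{14}
$$
*we have $\rho_0=\kappa_*=1$ and, for every $1\le\lambda\le\infty$,*
$$
\rho^E_\lambda=\sqrt{1+1/\lambda},\qquad\rho^S_\lambda=2+\sqrt{1+1/\lambda}.
$$

**Proof:** We have $\frac d{dt}(x^2/2)=v^2-(x+v)^2$. Hence $r=y$ has levels $(1,1)$ on every horizon. For each $v$, the fault $x+v$ has the same energy and produces the same output, so $\rho_0=1$. Since $M=N$, every certificate has $\delta\le\gamma$. Theorem 1 now gives $\kappa_*=\rho_\infty^E=1$ and all the upper bounds.

Firstly, let $\lambda<\infty$. Consider the single point $(x,\hat x)=(1,0)$, and put $S=|\hat s(0)|$. The drift of $\eta$ there is $(-1-2v,\ \hat h(0)(1+v+f))$. For $\theta>0$, choose
$$
v=-\frac{1+\theta}2,\qquad f=-\frac{1+\theta}{2\theta}.
$$
The drift under $(v,0)$ equals $-\theta$ times the drift under $(0,f)$. Thus, whatever the filter and whatever $V_1$,
$$
\mathcal L_{v,0}V_1+\frac\theta\lambda\,\mathcal L_{0,f}V_2=0.\tag{15}
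$$

For an exact certificate, take $\theta=1/(2\lambda+1)$. Then $v=-\theta(\lambda+1)$, $1+v=\theta\lambda$ and $f=-(\lambda+1)$. Insert (4) and (5) into (15) and divide by $\theta^2$:
$$
0\le(\lambda+1)^2\gamma^2+\lambda(\lambda+1)S^2-\frac{(2\lambda+1)(\lambda+1)^2}{\lambda}\delta^2.
$$
Since $S=\|M\|\le\gamma$, we get $\gamma^2/\delta^2\ge1+1/\lambda$.

For a split certificate, (6), (7) and $\Lambda\ge0$ give, for every $\varphi\ge|f|$,
$$
\mathcal L_{v,0}V_1\le\gamma^2v^2-S^2(1+|v|)^2,
$$
$$
\mathcal L_{0,f}V_2\le\Lambda\varphi^2-(\varepsilon_2-1)S^2\le S^2(\varphi-1)^2-\delta^2\varphi^2.
$$
Take $\theta=(\chi-1)/(\chi+1)$. Then $\theta/\lambda=(\chi-1)^2$, $|v|=\chi/(\chi+1)$ and $|f|=\chi/(\chi-1)$. The choice $\varphi=(\chi+|v|)/(\chi-1)$ is admissible and satisfies $(\chi-1)(\varphi-1)=1+|v|$. So the terms in $S$ cancel in (15), and $\gamma|v|\ge\delta(\chi+|v|)$. This is $\gamma/\delta\ge2+\chi$.

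Finally, consider a split certificate with unrelated functions. The equilibria $(x,v,f)=(2,-1,0)$ and $(0,0,1)$ both give $y\equiv1$. Drive the filter with this output. Its state exists for all time by (3) and (6). With $\ell=\hat l(\hat x)$ and $S=|\hat s(\hat x)|$, we have in integrated form
$$
\tfrac d{dt}V_1(2,\hat x)\le\gamma^2-S^2(|2-\ell|+1)^2,
$$
$$
\tfrac d{dt}V_2(0,\hat x)\le S^2(\varepsilon_2-1)(\varepsilon_2^{-1}-\ell^2)-\delta^2\le S^2(1-|\ell|)_+^2-\delta^2.
$$
Since $|2-\ell|+1\ge3(1-|\ell|)_+$, the nonnegative quantity $V_1(2,\hat x)+9V_2(0,\hat x)$ grows at rate at most $\gamma^2-9\delta^2$. Hence $\gamma\ge3\delta$. $\square$

**Remark 2.** In Theorem 1, $\kappa_*$ cannot be replaced by $\rho_0$ for all plants. For $\dot x=-x-2f$, $y=x+v+f$, the choice $r=y$ gives $\rho_0\le1$, while the unstable zero makes (11) infeasible. This loss comes from the sign condition $V_2\ge0$. Theorem 4(ii) gives a class in which it does not occur.

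For a known nonlinear drift, we compare with the usual observer design with two Lyapunov matrices.

**Theorem 3.** *Let (10) satisfy Assumption 1. Suppose that matrices $L$, $S$, $P_1>0$ and $P_2>0$ satisfy*
$$
2e'P_1[Ae+B_0v-L(A_2e+B_2v)]<\gamma^2|v|^2-|S(A_2e+B_2v)|^2,
$$
$$
2e'P_2[Ae+C_0f-L(A_2e+C_2f)]<|S(A_2e+C_2f)|^2-\delta^2|f|^2
$$
*for all $A\in\mathcal A$ and all nonzero $(e,v)$ and $(e,f)$. Then $\rho^X_\lambda\le\Gamma^X_\lambda\gamma/\delta$ for $X\in\{E,S\}$ and $1\le\lambda\le\infty$, and observers (12) suffice.*

**Proof:** Put $P=(P_1^{-1}+P_2^{-1})^{-1}$. For a nonzero $(e,v,f)\in\mathcal N$, let $e_i=P_i^{-1}Pe$. Then $e_1+e_2=e$, $e_i'P_i=e'P$ and $A_2e_1+B_2v=-(A_2e_2+C_2f)$. Add the first inequality at $(e_1,v)$ to the second at $(e_2,f)$. At least one is strict, and the terms in $L$ and $S$ cancel. So $P/\delta^2$ solves (11) with $\kappa=\gamma/\delta$ for all $A\in\mathcal A$. Now apply Lemmas 3 and 1. $\square$

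## 4. Itô Systems and Nonlinear Measurements

Consider the linear Itô plant
$$
dx=(A_0x+B_0v+C_0f)dt+(A_1x+B_1v)dw,\qquad y=A_2x+B_2v+C_2f.\tag{16}
$$
We say that *the fault does not reach the diffusion* if $A_1A_0^jC_0=0$ for all $j\ge0$. This includes every sensor fault, where $C_0=0$.

**Theorem 4.** *Let (16) be exponentially stable in mean square, and let $X\in\{E,S\}$.*

*(i) Suppose that the fault does not reach the diffusion, and that some stable LTI filter has levels $(\gamma,\delta)$ on every horizon. Then $\rho^X_\lambda\le\Gamma^X_\lambda\gamma/\delta$ for $1\le\lambda\le\infty$. Linear filters suffice, possibly of higher order than the plant.*

*(ii) Suppose that $C_2$ is invertible and $A_0-C_0C_2^{-1}A_2$ is Hurwitz. Let $k_0$ be the $\mathcal L^2_{\mathcal F}$-gain from $f$ to $r-f$ for the observer*
$$
d\hat x=(A_0\hat x+C_0r)dt,\qquad r=C_2^{-1}(y-A_2\hat x).
$$
*If $\lambda<\infty$ and $\omega_Xk_0<1$, then this observer gives*
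$$
\rho^X_\lambda\le\Gamma^X_\lambda\,\frac{1+k_0}{1-\omega_Xk_0}\,\rho_0.
$$
*If the fault does not reach the diffusion, then $k_0=0$, and in particular $\rho^S_1\le(2+\sqrt2)\rho_0$.*

**Proof:** Firstly, take any stable LTI filter with output $r=\hat C\hat x+\hat Dy$ and $\hat DC_2=I$. It has the form (2) with $\hat l(\hat x)=-C_2\hat C\hat x$. From the zero state, write $r-f=\mathcal Gv+\mathcal Kf$, and suppose that $\|\mathcal G\|\le\kappa_0$ and $\|\mathcal K\|\le k_0<1/\omega_X$. For $0<\theta<1$,
$$
E\int_0^\infty|r-f|^2dt\le E\int_0^\infty\Big(\frac{\kappa_0^2}{1-\theta}|v|^2+\frac{k_0^2}\theta|f|^2\Big)dt.
$$
Lemma 4, with $u=(\kappa v,kf)$, gives (9) whenever $\kappa^2>\kappa_0^2/(1-\theta)$ and $k^2>k_0^2/\theta$. Setting $\eta=0$ and $f=0$ in (9) gives $\|M\|\le\kappa$, because the Itô term is nonnegative. Apply Lemma 1 and let $\theta\downarrow\omega_Xk_0$. The result is
$$
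\rho^X_\lambda\le\Gamma^X_\lambda\,\kappa_0/(1-\omega_Xk_0).\tag{17}
$$

Next, we prove (i). Let $Q(s)$ be the given filter. For $v=0$ and $x(0)=0$, the noise-free solution stays in $\ker A_1$ and therefore solves (16). So the map from fault to residual is
$$
H(s)=Q(s)[C_2+A_2(sI-A_0)^{-1}C_0].
$$
We construct a causal left inverse of $H$, as in Arveson's theorem [13]. Consider the auxiliary noise-free plant $y=Hf+u$ with disturbance $u$. For it, $r=y$ has levels $(1,\delta)$ on every horizon. By Theorem 1 and (13), for each $\kappa>1/\delta$ there is a stable $Q_1(s)$ with $Q_1H=I$ and gain at most $\kappa$. For the plant (16), the filter $Q_1Q$ has $\hat DC_2=I$, $k_0=0$ and $\kappa_0=\kappa\gamma$. Now (17) gives (i).

Finally, we prove (ii). Here $k_0<1$, so $I+\mathcal K$ is invertible on $\mathcal L^2_{\mathcal F}$. Given $v$, put $f=(I+\mathcal K)^{-1}\mathcal Gv$. The inputs $(v,0)$ and $(0,f)$ give the same $r$ in the stated observer. They therefore give the same $\hat x$ and the same $y=A_2\hat x+C_2r$. No map $y\mapsto r$ can distinguish them, so $\|\mathcal G\|\le(1+k_0)\rho_0$. Insert this into (17). If the fault does not reach the diffusion, then $\hat x=x$ when $v=0$, and so $k_0=0$. $\square$

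Some restriction on how the fault excites the noise is necessary.

**Theorem 5.** *Consider the mean square stable plant*
$$
dx=(A_0x+C_0f)dt+x\,dw,\quad y=x_1+v+f,\quad A_0=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\quad C_0=\begin{bmatrix}0\\24\end{bmatrix}.\tag{18}
$$
*Then $\rho^E_\infty\le6$. However, no filter (2) has a split certificate, and none has an exact certificate with $V_2=\lambda V_1$, $1\le\lambda<\infty$, whatever the levels $\gamma,\delta>0$.*

**Proof:** The plant is mean square stable because $A_0+\frac12I$ is Hurwitz. Put
$$
A_f=A_0-C_0\begin{bmatrix}1&0\end{bmatrix}=\begin{bmatrix}-1&1\\-24&-1\end{bmatrix}.
$$

Firstly, take $r=y$ with an idle filter state $d\hat x=-\hat x\,dt$. A large multiple of a quadratic Lyapunov function satisfies (4) for any $\gamma>1$. Let $V_2=(24x_1^2+x_2^2)/720+\hat x^2$. For $v=0$ we have $f=y-x_1$, and
$$
\mathcal L_{0,f}V_2\le\frac{-24x_1^2-x_2^2+48x_2y}{720}\le\frac45y^2-\frac{x_1^2}{30},\qquad\frac{f^2}{36}\le\frac{y^2}6+\frac{x_1^2}{30}.
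$$
So (5) holds with $\delta=1/6$, and $\rho^E_\infty\le6$.

Secondly, we show that either simplification forces a passivity property. For $v=0$ and some constant $b$,
$$
\mathcal L_{0,f}V_2\le b\,r'Nf-\delta^2|f|^2.\tag{19}
$$
For a split certificate, (7) gives $\mathcal L_{0,f}V_2\le(\varepsilon_2-1)(|Nf|^2-|z|^2)-\delta^2|f|^2$, and $|Nf|^2-|z|^2=2r'Nf-|r|^2$. This proves (19) in that case. For an exact certificate with $V_2=\lambda V_1$, put $p=1+1/\lambda\le2$. By (4), $\mathcal L_{0,0}V_2\le-\lambda|z|^2$. Using (5) at $pf$, we find
$$
\mathcal L_{0,f}V_2=(1-\tfrac1p)\mathcal L_{0,0}V_2+\tfrac1p\mathcal L_{0,pf}V_2\le2z'Nf+p|Nf|^2-p\delta^2|f|^2,
$$
which gives (19) with $b=2$.

Thirdly, we run two copies of the plant with opposite noises, as in reflection coupling [14], and with opposite faults. Let
$$
da=A_0a\,dt+e\,dw,\qquad de=A_fe\,dt+a\,dw,\qquad x^\pm=a\pm e.
$$
Then $x^\pm$ solves (18) with Wiener process $\pm w$, disturbance $0$ and fault $\mp e_1$. Both copies have the output $y=a_1$. Drive the filter with this output. Its state does not explode, since (4) at $x=0$, $v=y$ gives $\frac d{dt}V_1(0,\hat x)\le\gamma^2y^2$.

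Since $V_2$ need not be smooth at the origin, we choose the initial state so that, almost surely, neither $x^+$ nor $x^-$ ever vanishes. To see that this is possible, note that the processes $\exp(\mp w+t/2)x^\pm$ jointly solve a linear ordinary differential equation with continuous random coefficients. Its fundamental matrix is invertible and $C^1$ in $t$. For each path, the bad initial states thus form two $C^1$ images of $[0,\infty)\times\mathcal R^2$ in $\mathcal R^4$, which have measure zero. By Fubini's theorem, almost every initial state is suitable.

The two copies share $r$ and $N$, so the first terms on the right of (19) cancel. By Itô's formula,
$$
V_2(x^+,\hat x)+V_2(x^-,\hat x)+2\delta^2\int_0^te_1^2\,ds
$$
is a nonnegative local supermartingale. Hence $E\int_0^\infty e_1^2dt<\infty$. Both faults then lie in $\mathcal L^2_{\mathcal F}$, and mean square stability gives $E\int_0^\infty|x^\pm|^2dt<\infty$.

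Finally, consider the positive definite form $\Psi=e'Pe+a'Ya$ with
$$
P=\begin{bmatrix}18&-1\\-1&1\end{bmatrix},\qquad Y=\begin{bmatrix}9&4\\4&4\end{bmatrix}.
$$
Direct multiplication gives
$$
A_f'P+PA_f+Y=\mathrm{diag}(21,0),\qquad A_0'Y+YA_0+P=\mathrm{diag}(0,1).
$$
So $\Psi$ has nonnegative drift, and $E\Psi(t)\ge\Psi(0)>0$ for all $t$. This contradicts the square integrability of $x^\pm$. $\square$

A nonlinear sensor can also destroy the bounds, even without noise.

**Theorem 6.** *For $K>0$, the plant*
$$
\dot x_1=-x_1+Kv,\qquad\dot x_2=-x_2+f,\qquad y=l(x)+f,\qquad l(x)=-\frac{3x_1x_2^2}{1+|x|^2},\tag{20}
$$
*has $\rho^S_\infty=0$ and $\rho^S_1\ge\rho^E_1\ge K$.*

**Proof:** Firstly, take $\dot{\hat x}=-\hat x$ in $\mathcal R^2$ and $r=y-l(\hat x)$. Then $M=0$ and $N=1$. Since $|l(x)|\le3\min(|x_1|,|x_2|)$, we have $|z|^2\le18(x_i^2+|\hat x|^2)$ for $i=1,2$. For $0<\epsilon<1/4$, put
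$$
V_1=\epsilon x_1^2+19(x_2^2+|\hat x|^2),\qquad V_2=\epsilon x_2^2+19(x_1^2+|\hat x|^2).
$$
These satisfy (6)-(7) with $\varepsilon_1=1$, $\varepsilon_2=2$, $\gamma^2=\epsilon K^2$ and $\delta^2=\frac12-2\epsilon$. Letting $\epsilon\downarrow0$ gives $\rho^S_\infty=0$.

Next, take any filter with an exact certificate $V_1=V_2$. At $x=(1,1)$, $\hat x=0$, the inputs $(v,f)=(2/K,0)$ and $(0,2)$ give opposite drifts of $\eta$ and opposite residuals. Adding (4) and (5) yields $0\le4\gamma^2/K^2-4\delta^2$. $\square$

**Remark 3.** In (20), the common function detects a real weakness. If $v\equiv1/K$ and $f\equiv1$ act together from the zero state, then $x_1=x_2\to1$ and $y\to0$. A small disturbance thus hides a permanent fault, although two separate functions certify an arbitrarily good ratio. In general, if $g_2=0$ and $V_1=V_2=V$, averaging (4) at $2v$ and (5) at $2f$ gives
$$
\mathcal L_{v,f}V\le2\gamma^2|v|^2-2\delta^2|f|^2+2r'(Nf-Mv).
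$$
So a common function also limits masking by simultaneous inputs.

## 5. Numerical Example

**Example 1.** For the plant (14), Lemma 3 gives $\hat B=0$ and $\hat S=1$. This filter has true levels $\gamma=\delta=1$, so the whole loss lies in what can be certified. Lemma 1 gives the following limiting values as $\kappa\downarrow1$ and $k\downarrow0$.

| Certificate | $\gamma$ | $\delta$ | $\gamma/\delta$ |
|---|---|---|---|
| exact, two functions | 1 | 1 | 1 |
| exact, $V_2=100V_1$ | 1 | 0.995 | 1.005 |
| exact, common function | 1 | 0.707 | 1.414 |
| split, two functions ([1, Corollary 1]) | 3 | 1 | 3 |
| split, common function ([1, Theorem 1]) | 3.040 | 0.890 | 3.414 |

The last row corresponds to $V=\frac{1+2\sqrt2}2(x-\hat x)^2$, $\varepsilon_1=2-\sqrt2$ and $\varepsilon_2=2+2\sqrt2$. By Theorem 2, no other filter or Lyapunov function lowers any entry in the last column.

## 6. Conclusion

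For stable noise-free linear plants, removing both simplifications from [1, Theorem 1] improves the certified ratio by at most $2+\sqrt2$, and this factor is attained. In the worst case, splitting is the more costly of the two. Once it is removed, a large constant multiplier on a single Lyapunov function recovers almost everything that a second function offers. When the fault excites multiplicative noise, both simplifications may have to be removed before any solution exists. We have not shown that the dependence on $k_0$ in Theorem 4(ii) is sharp, and the exact transition between these two regimes remains open.
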